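# Limits of Geometry-Based Grouping: Worst-Case Ratios for Model Merging via Locally Identical Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-wise model merging serves $T$ fine-tuned tasks with $K$ models of rank $r$, and must decide which tasks to combine. GRAM (Wu and Pan, 2026) decides from pairwise principal angles. Its expected projection error is within a factor $8(\ln K+2)\kappa^2$ of the best partition, where $\kappa$ is the ratio of the extreme nonzero singular values. We determine how far this guarantee can be improved, for the same single-layer, optimal-basis error and for randomized rules with unlimited computation. In the worst case over $K$ and $r$, the best ratio attainable from principal angles is exactly $2\kappa^2$, and the best attainable from all isometry-invariant pairwise information is exactly $\kappa^2+1$. We then let the rule see every set of $q$ tasks up to isometry. For all $K,q\ge2$ and $r\ge4q+7$, the best ratio is $1+\kappa^2\min\{1,(\ln r)/q\}^3$, up to a factor $O(\log^3q)$.

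## 1 Introduction

Merging several low-rank updates into one basis discards part of each. Keeping $K$ merged models reduces this loss, by an amount that depends on how the tasks are partitioned. Since there are exponentially many possible groups, practical methods score pairs of tasks and cluster the scores.

Wu and Pan (2026) give this strategy a guarantee. Their method, GRAM, runs $k$-means++ on the chordal distances between task subspaces, and their Proposition C.6 bounds its approximation ratio by $8(\ln K+2)\kappa^2$. The factor $\kappa^2$ matters in their own setting. They report rank-16 layers in which at most four directions carry $99\%$ of the energy, so $\kappa$ is large.

There are three natural ways to seek a better guarantee: cluster the angles more carefully, weight the scores by singular values, or score larger sets of tasks. We find the limit of each. The lower bounds come from collections of tasks that agree on every small subset but have different good partitions. Our contributions are:

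1. **Exact Ratios for Pairwise Rules:** In the worst case over $K$ and $r$, the optimal ratio is $2\kappa^2$ for principal angles and $\kappa^2+1$ for arbitrary pairwise geometry (Theorem 4.1). For one run of $k$-means++ seeding, the order $\kappa^2\log K$ is tight (Proposition 4.2).
2. **A Lower Bound at Every Order:** A rule that sees the joint geometry of every $q\ge2$ tasks has ratio at least $\kappa^2/(q+1)^3$, already for $K=2$ and $r=4q+7$. When the rank is exponential in $q$, its ratio is $\Omega(\kappa^2)$ (Theorem 4.3).
3. **A Nearly Matching Upper Bound:** The cubic decay in $q$ is attained up to logarithmic factors. Sets of $O(\kappa^{2/3}\log(4r\kappa))$ tasks determine the error of every group within a constant factor (Theorem 4.4).

## 2 Related Work

**Model Merging.** The closest work is Wu and Pan (2026), whose bound rests on the analysis of Arthur and Vassilvitskii (2007). We know of no earlier approximation lower bound for geometry-based grouping under this objective. Empirically, Cao et al. (2026) find that parameter-space conflict scores predict merging failures poorly, and Li, Han and Ji (2026) find that random regrouping often beats grouping by similarity.

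**Task Grouping in Multi-Task Learning.** Standley et al. (2020) and Fifty et al. (2021) predict the quality of a group from pairs, and Li et al. (2023) use larger subsets. Their scores come from training, whereas ours depend only on the weights. Zhang (2026) uses instances with matching observations to show the limits of pruning scores.

**Invariants of Subspace Tuples.** Pairwise angles are known not to determine a tuple of subspaces (Bargetz et al., 2020; King, Mixon and Waldron, 2021). For lines, the missing invariants are products around cycles (Chien and Waldron, 2016). Our signed cycle is that obstruction. Long cycles also appear in the moment lower bounds of Jin et al. (2023). We amplify the cycle using two cosets of a linear code, a standard device from secret sharing. Approximate inclusion–exclusion (Linial and Nisan, 1990) is an analogous question for sets.

**Spectrum Estimation.** Our upper bound combines two known tools: preconditioning by a subsample (Zhang and Xiao, 2015) and estimating spectral sums with polynomial filters (Musco et al., 2018). The new points are that reusing one sample makes their costs in tasks add, and that the resulting estimate has relative error however small the merge error is.

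## 3 Preliminaries

**Task vectors.** As in the analysis of Wu and Pan, we consider one layer. Task $i$ has a rank-$r$ update $\Delta W_i=U_i\Sigma_iV_i^\top$. Put $A_i=\Delta W_i\Delta W_i^\top$ and $P_i=U_iU_i^\top$. After a common rescaling, the nonzero singular values lie in $[1,\kappa]$, so
$$P_i\preceq A_i\preceq\kappa^2P_i. \tag{1}$$
An *$(r,\kappa)$-instance* is a finite family $(A_i)$ of this form, in any dimension.

**Merging objective.** List eigenvalues in decreasing order and let $\tau(X)=\sum_{j>r}\lambda_j(X)$. The error of a group $G$ is
$$\mathrm{Err}(G)=\min_{B^\top B=I_r}\sum_{i\in G}\|(I-BB^\top)\Delta W_i\|_F^2=\tau\Big(\sum_{i\in G}A_i\Big).$$
For a partition $\pi$ into $K$ possibly empty groups, $\mathrm{Err}(\pi)$ is the sum of the group errors. Its minimum is $\mathrm{OPT}$.

**Grouping rules.** A rule maps an instance to a possibly random partition. It has *ratio* $\rho$ if $\mathbb E\,\mathrm{Err}(\pi)\le\rho\,\mathrm{OPT}$ on every $(r,\kappa)$-instance.

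**Definition 1.** Two families $(A_i)$ and $(A_i')$ are *$q$-equivalent* if, for every set $S$ of at most $q$ indices, some orthogonal matrix $O_S$ satisfies $O_SA_iO_S^\top=A_i'$ for all $i\in S$. A rule is *$q$-local* if its output distribution is the same on $q$-equivalent instances. An *angle rule* is one whose output distribution depends only on the principal angles of each pair of tasks.

Let $\rho_q(K,r,\kappa)$ and $\rho_{\rm ang}(K,r,\kappa)$ be the infimum ratios of these two classes.

GRAM's grouping step is an angle rule. A $q$-local rule may also use the singular values, their alignment with other tasks, and the exact error of every group of at most $q$ tasks. It may combine these numbers in any way. It does not receive coordinates that are consistent across subsets, since those would reveal the whole instance.

**Surrogates.** Our upper bounds use one observation. Suppose that a score $F$ satisfies
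$$\mathrm{Err}(G)\le F(G)\le\rho\,\mathrm{Err}(G)\quad\text{for all }G. \tag{2}$$
Then the rule that minimizes $\sum_kF(G_k)$, breaking ties in a fixed order, has ratio $\rho$.

## 4 Results: Optimal Ratios for Geometry-Based Grouping

Auxiliary statements are collected in Appendix A, and all proofs are in Appendix B.

### 4.1 Pairwise Rules

**Theorem 4.1 (Exact pairwise ratios).** For every $\kappa\ge1$,
$$\sup_{K,r}\rho_{\rm ang}(K,r,\kappa)=2\kappa^2,\qquad \sup_{K,r}\rho_2(K,r,\kappa)=\kappa^2+1.$$

The first ratio is attained by solving $k$-means on the projectors $P_i$ exactly. The second is attained by minimizing the sum of the scores
$$F(G)=\frac1{|G|}\sum_{i,j\in G}\|(I-P_j)\Delta W_i\|_F^2, \tag{3}$$
with $F(\emptyset)=0$. Thus singular-value weighting improves the worst-case ratio by less than a factor of two.

The lower bound rests on an ambiguity. If task $i$ uses a direction that task $j$ lacks, that direction may be private to $i$, or it may be shared by everyone except $j$. A merged basis loses it in the first case and keeps it in the second. The pair looks the same in both cases.

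GRAM's remaining factor $\log K$ comes from the seeding, and it can occur together with $\kappa^2$. Let $\pi_{++}$ be the partition analyzed by Wu and Pan: one run of $k$-means++ seeding, followed by assignment to the nearest seed.

**Proposition 4.2 (Tightness for $k$-means++).** For all $K\ge2$ and $\kappa\ge1$, some $(2,\kappa)$-instance has $\mathrm{OPT}>0$ and
$$\mathbb E\,\mathrm{Err}(\pi_{++})\ge\tfrac12\kappa^2(H_K-1)\,\mathrm{OPT},\qquad H_K=\sum_{j=1}^K\frac1j.$$

### 4.2 Higher-Order Rules

**Theorem 4.3 (Lower bound).** There is an absolute constant $c>0$ such that, for all $K,q\ge2$, $r\ge4q+7$ and $\kappa\ge1$,
$$\rho_q(K,r,\kappa)\ge\max\left\{\frac{\kappa^2}{(q+1)^3},\ \ c\,\kappa^2\min\Big\{1,\frac{\ln r}{q\ln q}\Big\}^3\right\}.$$

At the setting $K=2$, $r=16$ used by GRAM, the construction has six tasks and forces a ratio of $\kappa^2/27$ on every pairwise rule.

**Theorem 4.4 (Upper bound).** There is an absolute constant $C$ such that, for all $K,q\ge2$, $r\ge1$ and $\kappa\ge1$,
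$$\rho_q(K,r,\kappa)\le C\left(1+\kappa^2\min\Big\{1,\frac{\ln(rq)}q\Big\}^3\right).$$
Moreover, $\rho_q\le88$ whenever $q\ge C\kappa^{2/3}\ln(4r\kappa)$.

Together with $\rho_q\ge1$, these theorems determine $\rho_q$ within a factor $O(\log^3q)$ whenever $r\ge4q+7$.

**Why the exponent is three.** A sign twist around a cycle of $q+1$ tasks is invisible to any $q$ of them. It raises the least eigenvalue of their sum by about $\kappa^2/q^2$, which is $\kappa^2/q^3$ per task. Conversely, a sample of about $\kappa^2/\nu$ tasks compresses the spectrum of the group average into $[0,2\nu]$. A polynomial of degree about $\sqrt\nu$ then resolves eigenvalues of constant size. Up to logarithms, this uses $\kappa^2/\nu+\sqrt\nu$ tasks at a time, which is of order $\kappa^{2/3}$ at $\nu=\kappa^{4/3}$.

**Remark (The rank must grow with $q$).** Let $e_k$ be the elementary symmetric polynomials of the eigenvalues of $\sum_{i\in G}A_i$. Expanding the products gives
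$$e_{r+1}\le e_r\,\mathrm{Err}(G)\le(r+1)e_{r+1},$$
the inequalities behind volume sampling (Deshpande et al., 2006). By Newton's identities, $e_r$ and $e_{r+1}$ agree on $(r+1)$-equivalent instances. Hence $\rho_q\le r+1$ for $q>r$, whatever the value of $\kappa$.

## 5 Conclusion

Exact clustering removes the logarithm from GRAM's guarantee, but no pairwise rule removes the factor $\kappa^2$ in the worst case. Larger sets help at a cubic rate. For $r\ge4q+7$, a constant ratio requires $q=\Omega(\kappa^{2/3})$, and this order is sufficient up to a factor $O(\log(4r\kappa))$.

**Limitations.** (i) The results concern optimal-basis projection error, and say nothing about accuracy. (ii) The hard instances are highly symmetric, and trained adapters may be easier. (iii) We claim no efficiency for the rules in the upper bounds. (iv) The constants of Theorem 4.1 are approached as $K$ and $r$ grow.

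**Future work.** The factor $\log^3q$ and the exact pairwise ratios at $K=2$ remain open.

## A Deferred Theoretical Analysis

**Lemma A.1 (Pairwise surrogate).** On every $(r,\kappa)$-instance, the score (3) satisfies $\mathrm{Err}(G)\le F(G)\le(\kappa^2+1)\mathrm{Err}(G)$.

### A.1 Hidden Spectral Gaps

**Definition 2.** A *$(q,\gamma)$-gadget of dimension $p$* is a pair of $q$-equivalent families $(L_i)_{i\le m}$ and $(L_i')_{i\le m}$ of orthogonal projectors on $\mathbb R^p$, with $m\ge2$, such that the $L_i$ have a common nonzero kernel vector and $\sum_iL_i'\succeq\gamma mI$.

**Lemma A.2 (From gadgets to partitions).** If a $(q,\gamma)$-gadget of dimension $p$ exists and $\gamma\le1/6$, then $\rho_q(K,r,\kappa)\ge\gamma\kappa^2/4$ for all $K\ge2$ and $r\ge4p+3$.

**Lemma A.3 (Two gadgets).** Let $q\ge2$.

1. There is a $(q,4/(q+1)^3)$-gadget of dimension $q+1$.
2. For integers $g\ge1$ and $h\ge2$ with $gh>q$, there is a $(q,1/h^3)$-gadget of dimension $2^{8g}h^{64g}$.

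### A.2 Comparing Equivalent Instances

**Proposition A.4.** There is an absolute constant $C_0\ge1$ with the following property. If two $(r,\kappa)$-instances are $q$-equivalent and $q\ge C_0\kappa^{2/3}\ln(4r\kappa)$, then their errors satisfy $\mathrm{Err}'(G)\le88\,\mathrm{Err}(G)$ for every $G$.

The proof uses two published results.

**Fact A.5 (Tropp, 2015, Theorem 7.7.1, applied with both signs).** Let $Y_k$ be independent, centered, symmetric random matrices with $\|Y_k\|\le\beta$ and $\sum_k\mathbb EY_k^2\preceq V$. Put $v=\|V\|$. For $t\ge\sqrt v+\beta/3$,
$$\Pr\Big[\Big\|\sum_kY_k\Big\|\ge t\Big]\le\frac{8\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+\beta t/3}\Big).$$

**Fact A.6 (Gilyén et al., 2019, Lemma 25 of the arXiv version).** For $\eta>0$ and $0<\varepsilon<1/2$, there is a real polynomial of degree $O(\eta^{-1}\log(1/\varepsilon))$ that is bounded by $1$ in absolute value on $[-2,2]$ and is within $\varepsilon$ of $\operatorname{sign}(y)$ for $\eta\le|y|\le2$.

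## B Proof Details

### B.1 Proof of Lemma A.1

Each $U_j$ is a feasible basis for $G$. Averaging over $j\in G$ gives $F(G)\ge\mathrm{Err}(G)$.

Let $M$ and $N$ be the averages of $A_i$ and $P_i$ over $G$. Let $w_j$ be orthonormal eigenvectors of $M$, and put $n_j=w_j^\top Nw_j$. Then $0\le n_j\le1$ and $\sum_jn_j=r$. By (1), $n_j\le\lambda_j(M)\le\kappa^2$. Therefore
$$\frac{F(G)}{|G|}=\sum_j\lambda_j(M)(1-n_j)\le\kappa^2\sum_{j\le r}(1-n_j)+\tau(M)=\kappa^2\sum_{j>r}n_j+\tau(M)\le(\kappa^2+1)\tau(M).\qquad\square$$

### B.2 Proof of Theorem 4.1

**Step 1: upper bounds.** Lemma A.1 and (2) give $\rho_2\le\kappa^2+1$. For angle rules, let
$$\Phi(G)=\tau\Big(\sum_{i\in G}P_i\Big),\qquad F_0(G)=\frac1{|G|}\sum_{i,j\in G}\big(r-\|U_i^\top U_j\|_F^2\big).$$
Lemma A.1 applied to $(P_i)$ gives $\Phi\le F_0\le2\Phi$. By (1), $\Phi\le\mathrm{Err}\le\kappa^2\Phi$. Hence $\kappa^2F_0$ satisfies (2) with $\rho=2\kappa^2$.

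**Step 2: two configurations with the same pairs.** Fix $n\ge3$. Take $\alpha=1$ for 2-local rules and $\alpha=\kappa^2$ for angle rules. Let $e_a,f_a,c_a$, for $a\in[n]$, be the standard basis of $\mathbb R^{3n}$. Define the rank-$n$ matrices
$$X_a=\alpha e_ae_a^\top+\kappa^2f_af_a^\top+\kappa^2\sum_{b\le n-2}c_bc_b^\top,\qquad Y_a=e_ae_a^\top+\kappa^2\sum_{b\ne a}c_bc_b^\top.$$

Suppose that $\alpha=1$ and $a\ne b$. In both $(X_a,X_b)$ and $(Y_a,Y_b)$, the two matrices share $n-2$ coordinates of weight $\kappa^2$. Each matrix also has two unshared coordinates, of weights $1$ and $\kappa^2$. So a coordinate permutation carries the first pair to the second. In particular, it carries $X_a$ to $Y_a$.

**Step 3: the instances.** Index the tasks by $x\in[n]^D$, so that $T=n^D$. Set $K=n^{D-1}$ and $r=nD$. For $j\in[D]$, instance $j$ is
$$A_x=X_{x_1}\oplus\cdots\oplus X_{x_{j-1}}\oplus Y_{x_j}\oplus X_{x_{j+1}}\oplus\cdots\oplus X_{x_D}.$$
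For $\alpha=1$, Step 2 shows that these $D$ instances are 2-equivalent. Changing $\alpha$ changes no range, so for $\alpha=\kappa^2$ they have the same principal angles. In either case, the rule's output distribution does not depend on $j$.

In instance $j$, group together the tasks that agree outside position $j$. As a basis, take $c_1,\dots,c_n$ in block $j$ and the common range in each other block. Each task loses exactly $1$, so $\mathrm{OPT}\le T$.

**Step 4: every partition is poor on average.** Fix a partition, a nonempty group $G$ of it, and $0<\eta<1/2$. Call position $l$ *rare* for $x\in G$ if at most $\eta|G|$ members of $G$ agree with $x$ there. Each position has at most $1/\eta$ non-rare values, so at most $\eta^{-D}$ members of $G$ have no rare position. For every other $x$, choose a rare position $l(x)$. These choices do not depend on $j$.

In instance $j$, the matrix $\sum_{x\in G}A_x$ is diagonal. Call a diagonal entry *small* if it is at most $\eta\kappa^2|G|$. If $l(x)\ne j$, then $x$ contributes $\alpha+\kappa^2$ to small entries, through its $e$- and $f$-coordinates in block $l(x)$.

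In every block, at least $n-2$ of the $c$-entries are at least $\kappa^2|G|/2$. So at most $2D$ of the $r$ largest entries are small, and
$$\mathrm{Err}(G)\ge(\alpha+\kappa^2)\,\#\{x\in G:\ l(x)\text{ is defined and }l(x)\ne j\}-2D\eta\kappa^2|G|.$$
Sum over the groups, and average over $j$ and the rule's randomness. On some instance the ratio is at least
$$(\alpha+\kappa^2)\Big(1-\frac1D\Big)\Big(1-\frac{\eta^{-D}}n\Big)-2D\eta\kappa^2.$$
Let $n\to\infty$, then $\eta\to0$, and then $D\to\infty$. $\square$

### B.3 Proof of Proposition 4.2

We adapt the simplex example of Arthur and Vassilvitskii (2007). Let all vectors $e_\bullet,f_\bullet$ be orthonormal, let $\sin\psi=1/\kappa$, and let $\omega>0$ be small. For $k\in[K]$ and $a\in\{1,2\}$, put
$$u_k=e_0\cos\psi+e_k\sin\psi,\qquad v_{k,a}=f_0\cos\omega+f_{k,a}\sin\omega,\qquad A_{k,a}=\kappa^2u_ku_k^\top+v_{k,a}v_{k,a}^\top.$$
Call the two tasks with the same $k$ *twins*. A pair of twins has error $\sin^2\omega$, so $\mathrm{OPT}\le K\sin^2\omega$. The $2K$ subspaces are distinct, so $\mathrm{OPT}>0$.

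The sum of two non-twins has eigenvalues $\kappa^2(1\pm\cos^2\psi)$ and $1\pm\cos^2\omega$. Three of these are at least $1$. Hence every partition other than the partition into twins has error at least $1$. This includes $\pi_{++}$ whenever two twins are both seeds.

The squared chordal distance is $\delta_1=1-\cos^4\omega$ between twins and $\delta_1+\delta_2$ otherwise, where $\delta_2=1-\cos^4\psi<2/\kappa^2$. Given $t$ seeds that include no twins, the next seed is the twin of one of them with probability
$$\frac{t\delta_1}{t\delta_1+2(K-t)(\delta_1+\delta_2)}.$$
As $\omega\to0$, we have $\delta_1\sim2\sin^2\omega$. The probability that this event ever occurs is therefore asymptotic to
$$\frac{\delta_1}{2\delta_2}\sum_{t=1}^{K-1}\frac t{K-t}\sim\frac{K\sin^2\omega\,(H_K-1)}{\delta_2}.$$
Since $1/\delta_2>\kappa^2/2$, any sufficiently small $\omega$ works. $\square$

### B.4 Proof of Lemma A.2

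**Step 1: two instances for $K=2$.** Take the tasks $1,\dots,T$ with $T=2m$. Call the first and second halves *rows*, and call the odd and even indices *columns*. Each of these four sets has $m$ elements, which we identify with the gadget's indices. A row meets a column in at most $\lceil m/2\rceil$ tasks.

Each $A_i$ is block diagonal on $\mathbb R^{r+1}$, with the following blocks.

- One block has four coordinates. On it, $A_i$ is diagonal, with entry $0$ at coordinate $i\bmod4$ and $\kappa^2$ elsewhere.
- Each row or column $S$ has a block of dimension $p$, which is either *open* or *closed*. A task outside $S$ acts on it as $\kappa^2I$. A task $i\in S$ acts as $I+(\kappa^2-1)L_i$ if the block is open, and as $I+(\kappa^2-1)L_i'$ if it is closed.
- On the remaining $r-4p-3$ coordinates, every task acts as $\kappa^2I$.

Exactly the row blocks are open in the first instance, and exactly the column blocks in the second. Both are $(r,\kappa)$-instances, and they are $q$-equivalent block by block.

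Since the dimension is $r+1$, the error of a group is the least eigenvalue of its sum. The common kernel vector shows that a set with an open block has error at most $m$. Thus $\mathrm{OPT}\le2m$ in both instances.

**Step 2: no partition suits both.** Fix a partition, and let $G$ be a group with $|G|\ge m$. For any row $R$ and column $Q$,
$$|G\setminus R|+|G\setminus Q|\ge|G|-|R\cap Q|\ge\lfloor m/2\rfloor\ge m/3.$$
So in at least one of the two instances, both sets $S$ with open blocks satisfy $|G\setminus S|\ge m/6$. We bound $\sum_{i\in G}A_i$ from below in that instance.

- On an open block, it is at least $\kappa^2m/6$.
- On the four-coordinate block and on the remaining coordinates, it is at least $\kappa^2\lfloor m/2\rfloor$.
- On the closed block of a set $S$, we have $|G\setminus S|\ge|S\setminus G|$, so it is at least
$$\kappa^2\Big(\sum_{i\in G\cap S}L_i'+|G\setminus S|\,I\Big)\succeq\kappa^2\sum_{i\in S}L_i'\succeq\gamma\kappa^2mI.$$

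Every partition therefore has error at least $\gamma\kappa^2m$ on one of the two instances. A $q$-local rule has the same output distribution on both, so its expected error is at least $\gamma\kappa^2m/2$ on one of them. Its ratio is at least $\gamma\kappa^2/4$.

**Step 3: larger $K$.** Add $K-2$ *bundles* to both instances. Each bundle consists of $K(T+1)$ copies of $\kappa^2$ times the projector onto a fresh $r$-dimensional subspace, orthogonal to everything else. The instances remain $q$-equivalent, and still $\mathrm{OPT}\le2m$.

Given a partition, choose for each bundle a *host* group containing more than $T$ of its copies. If two bundles share a host, the error exceeds $\kappa^2T$, and hence exceeds $\gamma\kappa^2m$.

Otherwise, the sum in each host has $r$ eigenvalues above $\kappa^2T$ outside the original space. Every original task in a host then loses its whole trace, which is at least $\kappa^2$. Delete the bundles, and move these tasks into one of the two non-host groups. Each move raises that group's error by at most $\kappa^2$. The result is a two-group partition of the original tasks whose error is no larger in either instance, so Step 2 applies. $\square$

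### B.5 Proof of Lemma A.3

**Step 1: a signed cycle.** Let $h\ge2$ and $s\in\{0,1\}$. Define $Z_s$ on $\mathbb R^h$ by $Z_se_a=e_{a+1}$ for $a<h$ and $Z_se_h=(-1)^se_1$. Let $\Pi_a^s$ be the projector onto the line through $e_a-Z_se_a$.

All the $\Pi_a^0$ annihilate the all-ones vector. Since $Z_1^h=-I$, the eigenvalues of $Z_1$ are $h$-th roots of $-1$, and so
$$\sum_a\Pi_a^1=\tfrac12(I-Z_1)(I-Z_1)^\top\succeq\Big(1-\cos\frac\pi h\Big)I\succeq\frac4{h^2}I. \tag{4}$$
For any $a_0$, negating the coordinates $a_0+1,\dots,h$ carries $\Pi_a^0$ to $\Pi_a^1$ for all $a\ne a_0$. The two families are therefore $(h-1)$-equivalent. Taking $h=q+1$ proves part 1.

**Step 2: a code and a distant coset.** Let $n=64g$ and $k=8g$. Since
$$\sum_{i\le g}\binom ni\le(64e)^g<2^k,$$
we can greedily choose the columns of a matrix $\Gamma\in\mathbb F_2^{k\times n}$ so that any $g$ of them are independent.

By Hoeffding's inequality, a uniform vector in $\mathbb F_2^n$ has weight below $n/4$ with probability at most $e^{-n/8}$. As $2^ke^{-n/8}<1$, there is a vector $v$ such that $z\Gamma+v$ has weight at least $n/4$ for every $z\in\mathbb F_2^k$.

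**Step 3: the projectors.** The space is a direct sum of copies of $(\mathbb R^h)^{\otimes n}$, one for each $z\in\mathbb F_2^k$. The $m=nh$ indices are the pairs $(j,a)\in[n]\times[h]$.

On copy $z$, let $L_{j,a}$ act as $\Pi_a^s$ on tensor factor $j$, with $s=(z\Gamma)_j$, and as the identity on the other factors. Define $L'_{j,a}$ in the same way, with $s=(z\Gamma+v)_j$.

The all-ones vector in copy $0$ lies in the kernel of every $L_{j,a}$. In the primed family, at least $n/4$ factors of each copy have $s=1$. By (4),
$$\sum_{j,a}L'_{j,a}\succeq\frac n{h^2}I=\frac m{h^3}I.$$

**Step 4: equivalence.** Let $S$ have at most $q$ indices. Let $J$ be the set of $j$ for which all $h$ pairs $(j,a)$ lie in $S$. Then $|J|\le q/h<g$, so there is a $z_0$ such that $z_0\Gamma$ agrees with $v$ on $J$.

Map unprimed copy $z$ to primed copy $z+z_0$. Their sign patterns agree on $J$. In any factor where they differ, $S$ omits an index, and we apply the sign change of Step 1 to that factor. The resulting orthogonal map carries $L_{j,a}$ to $L'_{j,a}$ for all $(j,a)\in S$. $\square$

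### B.6 Proof of Theorem 4.3

Lemma A.2 and the first gadget give $\rho_q\ge\kappa^2/(q+1)^3$ for $r\ge4q+7$.

Put $g_0=\ln r/(75\ln(q+1))$. If $g_0<1$, the first bound implies the second for a suitable $c$. Otherwise, take
$$g=\min\{q,\lfloor g_0\rfloor\},\qquad h=\lfloor q/g\rfloor+1.$$
Then $gh>q$ and $2\le h\le\min\{q+1,2q/g\}$. Also
$$4\cdot2^{8g}h^{64g}+3\le h^{75g}\le r.$$
Lemma A.2 and the second gadget now give
$$\rho_q\ge\frac{\kappa^2}{4h^3}\ge\frac{\kappa^2}{256}\min\Big\{1,\frac{g_0}q\Big\}^3.$$
The claim follows because $\ln(q+1)\le2\ln q$. $\square$

### B.7 Proof of Proposition A.4

Let $M$ and $N$ be the averages of $A_i$ and $P_i$ over a nonempty group $G$. Put $E=\tau(M)$ and $\phi=\tau(N)$, and use primes for the second instance. We must show that $E'\le88E$.

The score $F_0$ of Section B.2 is the same in both instances. The inequalities in that section give
$$\phi\le E,\qquad\phi'\le2\phi,\qquad E'\le\kappa^2\phi'. \tag{5}$$
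Fix the parameters
$$\beta=\kappa^{2/3},\qquad\nu=\kappa^{4/3},\qquad\xi=\frac1{1+\beta},\qquad\delta=\frac{\xi}{24\kappa^2},\qquad\varepsilon=\frac\delta{2\nu r}.$$

**Step 1: one sample for both instances.** Draw $b=\lceil10\beta\ln(64r\beta)\rceil$ indices independently and uniformly from $G$. Let $M_S$ and $M_S'$ be the two sample averages. The matrices
$$X_i=(M+\nu I)^{-1/2}A_i(M+\nu I)^{-1/2}$$
lie between $0$ and $\beta I$. Their mean $\bar X$ satisfies $\bar X\preceq I$ and $\operatorname{tr}\bar X\le r\beta$, and their variance is at most $\beta\bar X$.

Raise the top eigenvalue of $\bar X$ to $1$, and let $V$ be $b\beta$ times the result. Fact A.5 with $t=b/2$ shows that
$$\tfrac12(M+\nu I)\preceq M_S+\nu I\preceq\tfrac32(M+\nu I) \tag{6}$$
fails with probability at most $8(r\beta+1)e^{-b/(10\beta)}\le1/4$. The same holds with primes.

Using the optimal basis of $M$ for $M_S$ shows that $\mathbb E\,\tau(M_S)\le E$. By Markov's inequality and a union bound, we can fix a sample that satisfies (6) in both instances and has $\tau(M_S)\le4E$. For large $C_0$ we have $b\le q$, so $\tau(M_S')=\tau(M_S)$.

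**Step 2: precondition.** Put $R=(I+M_S/\nu)^{-1/2}$ and $\tilde A_i=RA_iR$. Let $\tilde M$ be the average of the $\tilde A_i$, and let $\tilde N$ be the average of their range projectors. Since $\xi I\preceq R^2\preceq I$, the nonzero eigenvalues of $\tilde A_i$ are at least $\xi$. Hence
$$\xi\tilde N\preceq\tilde M. \tag{7}$$
Write $\mu_j=\lambda_j(\tilde M)$. These are also the eigenvalues of $M^{1/2}R^2M^{1/2}$. So (6) and $R^2\preceq I$ give
$$\tfrac13\min\{\lambda_j(M),\nu\}\le\mu_j\le\min\{\lambda_j(M),2\nu\}. \tag{8}$$
In particular, $\tau(\tilde M)\le E$.

If $\mu_j<1/6$, then $\lambda_j(N)\le\lambda_j(M)<1/2$. Since $\sum_{j\le r}(1-\lambda_j(N))=\phi$,
$$\#\{j\le r:\ \mu_j<1/6\}\le2\phi. \tag{9}$$
Statements (7)–(9) also hold with primes.

If $\lambda_j(M')>2\nu$, then (6) gives $\lambda_j(M')\le4\lambda_j(M_S')$. Otherwise, (8) gives $\lambda_j(M')\le6\mu_j'$. Summing over $j>r$,
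$$E'\le16E+6\,\tau(\tilde M').$$
It remains to prove that $\tau(\tilde M')\le12E$.

**Step 3: statistics shared by the two instances.** For each $t\in[1/12,\nu]$, there is a polynomial $s_t:[0,2\nu]\to[0,1]$ of degree $O(\sqrt\nu\log(1/\varepsilon))$ such that
$$s_t\ge1-\varepsilon\ \text{ on }[0,t],\qquad s_t\le\varepsilon\ \text{ on }[2t,2\nu].$$
To construct it, put $y_0=\sqrt{t/(2\nu)}$ and take $Q$ from Fact A.6 with parameters $y_0/5$ and $\varepsilon/2$. The polynomial
$$\tfrac14\big(Q(1.2y_0+y)+Q(1.2y_0-y)\big)^2$$
is even in $y$. Substituting $y^2=x/(2\nu)$ gives $s_t(x)$.

Both $b$ and $\deg s_t$ are $O(\kappa^{2/3}\ln(4r\kappa))$. Choose $C_0$ so that $b+\deg s_t+2\le q$ for all $t$. Then, for every polynomial $f$ of degree at most $\deg s_t+1$,
$$\operatorname{tr}f(\tilde M)=\operatorname{tr}f(\tilde M'),\qquad\operatorname{tr}\big(\tilde Nf(\tilde M)\big)=\operatorname{tr}\big(\tilde N'f(\tilde M')\big). \tag{10}$$
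To see this, expand the averages. Each term involves the fixed sample and at most $\deg s_t+2$ other tasks. An isometry for this set of tasks also carries $R$ to $R'$, so it preserves the trace of the term.

**Step 4: the case $\phi\ge\delta$.** Put $t=\max\{1/12,\mu_r'/2\}$ and $f(x)=\int_0^xs_t$. By (10), the quantity
$$Z=\operatorname{tr}f(\tilde M)-rf(2\nu)$$
is the same in both instances. Since $f(x)\le\min\{x,f(2\nu)\}$ on $[0,2\nu]$, the first instance gives $Z\le\tau(\tilde M)\le E$.

In the second instance there are three kinds of eigenvalues.

- For $j>r$, we have $\mu_j'\le2t$, so $f(\mu_j')\ge(1-\varepsilon)\min\{\mu_j',t\}\ge\mu_j'/4$.
- For $j\le r$ with $\mu_j'\ge2t$, we have $f(2\nu)-f(\mu_j')\le2\nu\varepsilon$.
- An index $j\le r$ with $\mu_j'<2t$ can exist only if $t=1/12$. By (9) and (5), there are at most $4\phi$ such indices. Each has $f(2\nu)-f(\mu_j')\le1/6+2\nu\varepsilon$.

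Thus $Z\ge\tau(\tilde M')/4-2\nu\varepsilon r-\phi$. Since $2\nu\varepsilon r=\delta\le\phi\le E$, we obtain $\tau(\tilde M')\le12E$.

**Step 5: the case $\phi<\delta$.** Here the additive error of Step 4 is too large, so we weight the trace by $I-\tilde N$. Put $f(x)=x\,s_{1/12}(x)$. Let $w_j$ be orthonormal eigenvectors of $\tilde M$, and put $n_j=w_j^\top\tilde Nw_j\in[0,1]$. By (10), the quantity
$$Y=\operatorname{tr}\big((I-\tilde N)f(\tilde M)\big)=\sum_j(1-n_j)f(\mu_j)$$
is the same in both instances. All of its terms are nonnegative.

In the first instance, $2\phi<1$. So (9) gives $\mu_j\ge1/6$, and hence $f(\mu_j)\le2\nu\varepsilon$, for all $j\le r$. By (7),
$$\sum_{j\le r}(1-n_j)=\sum_{j>r}n_j\le\tau(\tilde M)/\xi.$$
Therefore $Y\le(1+2\nu\varepsilon/\xi)\,\tau(\tilde M)\le2E$.

In the second instance, (5) and (8) give $\tau(\tilde M')\le2\kappa^2\delta=\xi/12$. For $j>r$ it follows that $\mu_j'\le1/12$ and, by (7), that $n_j'\le1/12$. Therefore
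$$Y\ge\tfrac{11}{12}(1-\varepsilon)\,\tau(\tilde M')\ge\tfrac12\tau(\tilde M').$$
So $\tau(\tilde M')\le4E$. In both cases, $E'\le16E+72E=88E$. $\square$

### B.8 Proof of Theorem 4.4

Let $\hat F(G)$ be the supremum of $\mathrm{Err}'(G)$ over all instances that are $q$-equivalent to the given one. It depends only on the equivalence class, so minimizing $\sum_k\hat F(G_k)$ is a $q$-local rule. Clearly $\hat F\ge\mathrm{Err}$. Proposition A.4 and (2) now give the ratio $88$ under the stated condition.

For the general bound, put
$$\kappa_0=\Big(\frac q{4C_0\ln(rq)}\Big)^{3/2}.$$
Since $\kappa_0\le q^{3/2}$, we have $\ln(4r\kappa_0)\le4\ln(rq)$. Proposition A.4 therefore applies to every condition number in $[1,\kappa_0]$. This settles the case $\kappa\le\kappa_0$.

Suppose that $1\le\kappa_0<\kappa$, and put $\zeta=\kappa^2/\kappa_0^2$. Form $A_i^+$ from $A_i$ by raising each nonzero eigenvalue below $\zeta$ to $\zeta$. This operation preserves $q$-equivalence and satisfies $A_i\preceq A_i^+\preceq\zeta A_i$. Moreover, $(A_i^+/\zeta)$ is an $(r,\kappa_0)$-instance. For any equivalent instance, Proposition A.4 gives
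$$\mathrm{Err}'(G)\le\tau\Big(\sum_{i\in G}(A_i')^+\Big)\le88\,\tau\Big(\sum_{i\in G}A_i^+\Big)\le88\,\zeta\,\mathrm{Err}(G).$$

Finally, Theorem 4.1 always gives $\rho_q\le\kappa^2+1$, which is at most $2\kappa^2/\kappa_0^2$ when $\kappa_0<1$. In every case,
$$\rho_q\le\min\Big\{\kappa^2+1,\ 88\max\{1,\kappa^2/\kappa_0^2\}\Big\}.$$
Substituting the value of $\kappa_0$ proves the theorem. $\square$
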